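# Block Structure of Strongly Faithful Gaussian Models and the Limits of Skeleton Knowledge for Scalable Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Background knowledge should make causal discovery cheaper, but a pair known to be non-adjacent can still require an exponential search for its separating set. We study how large this cost can be when all tests are reliable, that is, for $\lambda$-strongly faithful Gaussian distributions. Our main result is structural. If all variance inflation factors are at most $K\ge2$, such a distribution splits into independent blocks of $O(\log K/\lambda)$ variables. This holds for every causal graph, including those with latent confounders, selection bias and cycles, and it is tight in $\lambda$ and in $K$ separately. Hence all conditional independences can be found in time $K^{O(1/\lambda)}\mathrm{poly}(n)$ without background knowledge. We then show that, under the randomized exponential time hypothesis, knowing the whole skeleton does not let any algorithm do better in either parameter. A single known gap costs $2^{\Omega(1/\lambda)}$ time in the worst case for $K=2$, and $K^{\Omega(1)}$ time for each fixed $\lambda<1/\sqrt2$. The threshold $1/\sqrt2$ is sharp.

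## 1 Introduction

Constraint-based causal discovery recovers a causal graph from conditional independence (CI) tests [1]. Its expensive step is the search for separating sets. Schubert et al. [2] shorten this search with background knowledge (BK) on adjacencies, orientations and gaps. They also identify a cost that remains: a known gap still needs a separating set, because the v-structures depend on it. Their subroutine MissingSepsets-BK finds this set by exhaustive search.

Lower bounds on the number of CI tests [3, 4, 5] suggest that such a search is unavoidable, but they leave two questions open. They do not restrict methods that use the numerical values in the data. They also do not say which graphs carry a distribution on which all these tests can be answered reliably. The standard reliability assumption is $\lambda$-strong faithfulness, under which every partial correlation not forced to vanish is at least $\lambda$ in absolute value [6, 7].

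In this work we address both questions for strongly faithful Gaussian distributions with variance inflation at most $K$.

- **Structure.** Every such distribution is a product of blocks with $O(\log K/\lambda)$ variables (Thm. 1). Uhler et al. [8] showed for several families of graphs that the strongly faithful distributions have small volume. We show that, for every connected DAG on $n$ nodes, there are none with inflation at most $K$ once $\lambda>C\log K/n$.
- **Algorithm.** Causal discovery then takes $K^{O(1/\lambda)}\mathrm{poly}(n)$ time, with no BK and no sparsity assumption (Thm. 2).
- **Limits of BK.** Under the randomized exponential time hypothesis, this running time is optimal in each parameter separately, up to constants in the exponent. This holds against all algorithms, even when every gap and adjacency is known (Thms. 3 and 4).

## 2 Background

We consider a directed graph $D$, possibly with cycles. Its nodes are $n$ observed variables $\mathbf V$, latent variables, and childless selection variables $\mathbf R$. Every node is its own ancestor. Observed nodes $i,j$ are *d-separated* given $S\subseteq\mathbf V\setminus\{i,j\}$ if $S\cup\mathbf R$ separates them in the moral graph of $An(\{i,j\}\cup S\cup\mathbf R)$. This agrees with the usual path criterion, also for cyclic graphs [9]. By a *DAG* we mean an acyclic $D$ in which all nodes are observed.

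All distributions are centered Gaussians with positive definite covariance $\Sigma$. We write $\sigma_{ij|S}$ and $\rho_{ij|S}$ for partial covariances and correlations, and $\log$ for the natural logarithm. The *inflation* of the distribution is
$$\max_i\ \Sigma_{ii}(\Sigma^{-1})_{ii}=\max_i\ \frac{\mathrm{Var}(i)}{\mathrm{Var}(i\mid\mathbf V\setminus\{i\})}.$$
It is scale invariant and at most the condition number of $\Sigma$. The *blocks* are the connected components of the graph of nonzero entries of $\Sigma$. They are mutually independent.

**Definition 2.1.** Let $0<\lambda\le1$ and $K\ge2$. A *$(\lambda,K)$-model* for $D$ is a Gaussian on $\mathbf V$ with inflation at most $K$ such that, for all $i,j,S$, we have $\rho_{ij|S}=0$ if $i,j$ are d-separated given $S$, and $|\rho_{ij|S}|\ge\lambda$ otherwise.

As in [2], the BK $\mathcal B$ is a set of adjacencies, orientations and gaps, assumed consistent with $D$. The CPDAG represents the Markov equivalence class of a DAG. The MPDAG represents the members of this class that agree with $\mathcal B$ [10].

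Our lower bounds start from the problem of finding the satisfying assignment of a uniquely satisfiable 3-CNF formula with $m$ clauses. No randomized algorithm solves it in polynomial time unless $\mathrm{NP}=\mathrm{RP}$ [11]. None solves it in time $2^{o(m)}$ under the randomized exponential time hypothesis (rETH), by the isolation lemma of [12] and the sparsification lemma of [13]. Randomized algorithms must succeed with probability $2/3$. An algorithm with access to samples may read them to any finite precision, and pays for the bits it reads.

## 3 The Cost of Causal Discovery under Strong Faithfulness

Our approach rests on three observations.

First, conditioning on a weakly correlated variable changes a partial correlation only slightly. With enough such variables, we can move a correlation towards zero in steps too short to jump over the interval $(0,\lambda)$.

Second, a connected graph with few such variables must have large pendant parts. Dependence between two such parts is spread over many partial correlations, so one of them is small.

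Third, within the size allowed by the first two observations, the separating set of one pair can encode a satisfying assignment.

### 3.1 Blocks

**Theorem 1.** There is an absolute constant $C$ such that, for every directed graph $D$, every block of a $(\lambda,K)$-model for $D$ has at most $C\log K/\lambda$ variables.

We prove this in App. A.1. For a DAG the blocks are the connected components, which gives the following.

**Corollary 1.** If a connected DAG on $n$ nodes has a $(\lambda,K)$-model, then $\lambda\le C\log K/n$.

In particular, if $\lambda$ is at least $N^{-1/2}$, the scale of the sampling error for $N$ observations, then every component has $O(\sqrt N\log K)$ nodes.

The bound is tight in each parameter. If all $n$ variables have pairwise correlation $1/2$, then $\rho_{ij|S}=1/(|S|+2)$ and the inflation is below $2$. This is a $(1/n,2)$-model for a complete DAG. For fixed $\lambda<1/\sqrt2$, App. A.4 constructs single blocks of size $\Omega(\log K)$.

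### 3.2 Block-BK

Small blocks can be searched exhaustively.

> **Algorithm 1: Block-BK**
>
> **Require:** variables $\mathbf V$ and BK $\mathcal B$, possibly empty
> 1. Test all pairs for marginal independence and form the blocks.
> 2. In each block, perform and store all pairwise CI tests.
> 3. If $D$ is assumed to be a DAG, run PC-BK [2] on each block with the stored answers.
>
> **Ensure:** the stored answers and, for a DAG, the union of the MPDAGs

**Theorem 2.** Given the covariance of a $(\lambda,K)$-model, Block-BK determines all CI relations in time $K^{O(1/\lambda)}\mathrm{poly}(n)$, up to a factor polynomial in the bit length. For a DAG and consistent BK, it outputs the true MPDAG. The same holds with probability $1-\delta$ from $O(\lambda^{-3}\log K+\lambda^{-2}\log(n/\delta))$ samples, if the tests threshold sample partial correlations at $\lambda/2$.

With latent or selection variables, the stored answers serve every query of a method such as FCI [1].

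Thm. 1 uses the margin $\lambda$ for all conditioning sets. For DAGs, the bound on the number of tests survives under a much weaker margin condition, which allows large connected graphs and follows from restricted strong faithfulness [8].

**Corollary 2.** Let a Gaussian with inflation at most $K$ be Markov and faithful to a DAG. Suppose that $|\rho_{ij|S\cup\{v\}}|\ge\lambda$ whenever $\{i,j\}\cup S\subseteq Pa(v)$. Then all in-degrees are $O(\log K/\lambda)$, and $O(n^2)+nK^{O(1/\lambda)}$ oracle CI tests identify the CPDAG.

Both proofs are in App. A.2.

### 3.3 A single known gap

Let $\mathcal B_1$ declare a gap between two variables $X,Y$ and an adjacency for every other pair. The skeleton is then known, and only the task of MissingSepsets-BK remains.

For $S\subseteq\mathbf V\setminus\{X,Y\}$, order the variables as $S,X,Y$ followed by the rest. Let $D_S$ be the complete DAG in this order, without the edge $X\to Y$. It is consistent with $\mathcal B_1$, and its only d-separation is that of $X$ and $Y$ given $S$. Its MPDAG reveals $S$, since $X\to v\gets Y$ is a v-structure exactly when $v\notin S$. The children of $X$ also reveal $S$, so the next two lower bounds apply to local discovery as well.

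**Theorem 3.** There is $c>0$ with the following property. Suppose an algorithm receives $\mathcal B_1$ and the exact covariance, with $\mathrm{poly}(n)$-bit rational entries, of a $(c/n,2)$-model for some $D_S$. No randomized algorithm finds the MPDAG in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. Under rETH, none finds it in time $2^{o(n)}=2^{o(1/\lambda)}$.

The difficulty persists when all dependences have constant strength.

**Theorem 4.** Fix $\lambda<1/\sqrt2$. There is a constant $C_\lambda$ with the following property. Suppose an algorithm receives $\mathcal B_1$ and unlimited samples from a $(\lambda,K)$-model for some $D_S$, where $K=2^{C_\lambda n}$. No randomized algorithm finds the MPDAG in time $\mathrm{poly}(n)$ unless $\mathrm{NP}=\mathrm{RP}$. Under rETH, none finds it in time $2^{o(n)}=K^{o(1)}$.

In contrast, if $\lambda\ge1/\sqrt2$, a DAG with a $(\lambda,K)$-model has no v-structures for any $K$, so its skeleton is its CPDAG.

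The proofs are in Apps. A.3 and A.4. By Thm. 2, $O(n)$ samples identify the MPDAG in Thm. 4, so the obstacle is purely computational.

## 4 Related Work

Zhang and Spirtes [6] introduced strong faithfulness and noted that the attainable $\lambda$ depends on the number of variables. Kalisch and Bühlmann [7] used it to prove high-dimensional consistency of PC. The closest work to Thm. 1 is that of Uhler et al. [8], who bound the volume of the parameters that violate it. A volume bound leaves room for well-chosen parameters. Thm. 1 applies to all parameters with a given inflation, on all graphs.

For in-degree $d$, MARVEL [3] finds the CPDAG with $O(n^2+nd^22^d)$ oracle tests. Franquesa Monés et al. [5] use $n^{O(s)}$ tests, where $s$ is the largest undirected clique size of the CPDAG. Building on [4], they also show that $2^{\Omega(s)}$ tests are necessary. We take the idea of hiding one separating set in a clique from these oracle lower bounds. Chickering et al. [14] prove NP-hardness of large-sample structure learning, using distributions that arise by marginalizing hidden variables. Our hard distributions are strongly faithful to a DAG over the observed variables.

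Several tools come from elsewhere. Step 1 of Lem. A.1 is the conditioning argument used in correlation rounding [15]. Step 2 uses the theorem of Marcus, Spielman and Srivastava [16]. Minors and duals of Gaussian CI structures are studied in [17]. The weights $(j+1)^{-2}$ in App. A.3 are a standard device for controlling convolutions. Encoding Subset Sum in Vandermonde-type determinants, which underlies App. A.4, goes back to Khachiyan [18].

## 5 Conclusions

Strong faithfulness with bounded inflation confines a Gaussian model to independent blocks of size $O(1/\lambda)$. Under rETH, exhaustive search within blocks is optimal in the worst case, up to the constant in the exponent, even when the skeleton is known.

We prove tightness in $\lambda$ and in $K$ separately, and not for their product. The constant in Thm. 1 is far too large for numerical use. Our lower bounds do not cover orientation BK, and they do not rule out savings on typical instances, such as those observed in [2].

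## A Proofs

Notation introduced in a proof is local to it. We use three standard facts about Gaussians.

**(G1)** $\sigma_{ij|S\cup\{k\}}=\sigma_{ij|S}-\sigma_{ik|S}\,\sigma_{jk|S}/\sigma_{kk|S}$.

**(G2)** A *minor* is obtained by conditioning on some variables and marginalizing others. The *dual* is the Gaussian with covariance $\Sigma^{-1}$. If $F,S,S'$ partition the variables, then the dual covariance of $F$ given $S'$ is the inverse of the covariance of $F$ given $S$. In particular, for $F=\{i,j\}$ the two partial correlations differ only in sign. Minors and duals inherit an inflation bound $K$, and also a bound $[1/\kappa,\kappa]$ on the spectrum.

**(G3)** Let $J(A;B\mid S)$ be twice the conditional mutual information. It satisfies the chain rule and the data processing inequality. For single variables $i,j$,
$$J(i;j\mid S)=-\log(1-\rho_{ij|S}^2)\ge\rho_{ij|S}^2,\qquad J(i;B\mid S)\le\log K.$$

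### A.1 Proof for Thm. 1

We first treat distributions without any independence, then undirected graphs, and finally directed graphs.

**Lemma A.1.** There is an absolute constant $C_0\ge2$ with the following property. Let a Gaussian have inflation at most $K$, where $K\ge2$. Let weights $w_i\in(0,1]$ satisfy $|\rho_{ij|S}|\ge\sqrt{w_iw_j}$ for all $i,j,S$. Then $\sum_iw_i\le C_0\log K$.

*Proof.* Write $W=\sum_iw_i$, and let $w(T)$ be the weight of a set $T$. The hypothesis passes to minors and duals.

*Step 1: constant inflation.* Let $m=\lceil\log K\rceil$. Give each variable an independent uniform label in $\{1,\dots,m\}$, and let $V_t$ be the set with label $t$. Put
$$g_t(i)=J(i;V_t\setminus\{i\}\mid V_{<t}\setminus\{i\}).$$
These numbers do not depend on the label of $i$, and $\sum_tg_t(i)\le m$. Call $i$ *good* if $g_t(i)\le2$ for its own label $t$. This has probability at least $1/2$.

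Hence, for some labelling and some $t$, the good variables with label $t$ have weight at least $W/(2m)$. Condition on $V_{<t}$, keep only these variables, and rescale them to unit variance. The resulting minor has inflation at most $e^2<8$.

*Step 2: constant spectrum.* We use Cor. 1.5 of [16] with two parts. It states that if $Q$ is an orthogonal projection with diagonal entries at most $\delta$, then the indices split into two sets $T$, each satisfying $\|Q_{TT}\|\le(1/\sqrt2+\sqrt\delta)^2$.

Let $A\succ0$ have diagonal entries at most $a$, and let $Q$ project onto its eigenspaces with eigenvalue above $100a$. Then $Q_{ii}\le1/100$ and $A^{-1}\succeq(I-Q)/(100a)$. The heavier part $T$ has $\|Q_{TT}\|<2/3$, and so
$$(A^{-1})_{TT}\succeq I/(300a).$$

Apply this to the covariance with $a=1$, and condition on the complement of $T$. The new covariance $\Sigma'$ satisfies $\Sigma'\preceq300I$, and its inverse has diagonal entries at most $8$. Apply it again to $\Sigma'^{-1}$ with $a=8$, and marginalize the complement. We obtain a minor of weight at least $W/(8m)$ with spectrum in $[1/\kappa,\kappa]$, where $\kappa=2400$.

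Divide all weights by $\kappa$. Both this minor and its dual now satisfy
$$|\sigma_{ij|S}|\ge\sqrt{w_iw_j}\quad\text{for all }i,j,S.\tag{1}$$
Their total weight is $M\ge W/(8m\kappa)$. It suffices to bound $M$ by an absolute constant, so assume $M\ge960\kappa^3$.

*Step 3: a pair with many short steps towards zero.* Make the following choices independently:

- the minor or its dual, by a fair coin;
- a uniformly random subset $S$;
- variables $i,j,k$, each drawn with probability proportional to its weight.

Let $E$ be the event that $i,j,k$ are distinct and outside $S$. Then $\Pr(E)\ge(1-3/M)/8\ge1/10$. On $E$, put $z_{ij}=|\sigma_{ij|S}|/\sqrt{w_iw_j}\ge1$, and define $z_{ik},z_{jk}$ likewise.

Suppose a positive definite $3\times3$ matrix has a negative product of its three off-diagonal entries. After sign changes of the variables all three are negative, and the cofactor formula shows that the off-diagonal entries of its inverse are positive. Pair the minor given $S$ with the dual given the complement of $S\cup\{i,j,k\}$. By (G2), conditionally on $E$, we have with probability at least $1/2$ that
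$$\sigma_{ij|S}\,\sigma_{ik|S}\,\sigma_{jk|S}>0.\tag{2}$$
Given $E$ and (2), symmetry shows that with probability at least $1/3$,
$$z_{ij}\le\min(z_{ik},z_{jk}).\tag{3}$$
So $E$, (2) and (3) hold together with probability at least $1/60$.

For a fixed coin, set $S$ and $k\notin S$, summing over $i\notin S\cup\{k\}$ gives
$$\sum_i\frac{w_i}{M}\,z_{ik}^2w_k=\frac1M\sum_i\sigma_{ik|S}^2\le\frac{\kappa^2}{M}.$$
By Markov's inequality, the probability that $E$ holds and
$$\max(z_{ik}^2,z_{jk}^2)\,w_k\le1/(4\kappa)\tag{4}$$
fails is at most $8\kappa^3/M\le1/120$.

We can therefore fix the coin, $S$, $i$ and $j$ so that the set $T$ of all $k$ satisfying $E$ and (2)–(4) has weight at least $M/120$. Condition on $S$ from now on. By (2), we may change signs so that $\sigma_{ij}$, $a_k=\sigma_{ik}$ and $b_k=\sigma_{jk}$ are positive for all $k\in T$.

*Step 4: descent.* Split $T$ into classes according to the integers $p,q\ge0$ with $z_{ik}\in[2^p,2^{p+1})$ and $z_{jk}\in[2^q,2^{q+1})$. Since $\sum_{p,q}2^{-(p+q)/2}<12$, some class $T'$ satisfies
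$$w(T')\ge M\theta/1440,\qquad\text{where }\theta=2^{-(p+q)/2}.$$
By (3), $z_{ij}<2/\theta$. By (4), every $k\in T'$ satisfies
$$\theta^{-2}w_k\le\frac{a_kb_k}{\sqrt{w_iw_j}}\le\frac1{4\kappa}.\tag{5}$$

For $U\subseteq T'$, call $k\in T'\setminus U$ *usable* if $|\sigma_{ik|U}-a_k|\le a_k/2$ and $|\sigma_{jk|U}-b_k|\le b_k/2$. Since $a_k-\sigma_{ik|U}=\Sigma_{kU}\Sigma_{UU}^{-1}a_U$, we have
$$\sum_{k\in T'\setminus U}(\sigma_{ik|U}-a_k)^2\le\kappa^4\sum_{k\in U}a_k^2.$$
The ratio $a_k^2/w_k$ varies by a factor of at most $4$ on $T'$. Hence the variables violating the first condition have weight at most $16\kappa^4w(U)$. The same holds for the second condition.

Start from $U=\emptyset$ and add usable variables one at a time until none is left. At the end,
$$w(U)\ge w(T')/(33\kappa^4).$$
By (G1), adding a usable $k$ lowers $\sigma_{ij|U}$ by an amount between $a_kb_k/(4\kappa)$ and $9\kappa a_kb_k/4$. By (5), this is less than $\sqrt{w_iw_j}$. By (1), a positive value of $\sigma_{ij|U}$ is at least $\sqrt{w_iw_j}$, so it stays positive at every step.

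The total decrease is therefore less than $\sigma_{ij}$. With (5), this gives $\theta^{-2}w(U)/(4\kappa)<z_{ij}<2/\theta$, that is, $w(U)<8\kappa\theta$. Comparing the two bounds on $w(U)$ yields $M<4\cdot10^5\kappa^5$. ∎

**Lemma A.2.** Let $\Gamma$ be a connected undirected graph on the variables of a Gaussian with inflation at most $K$, where $K\ge2$. Suppose that $\rho_{ij|S}=0$ if $S$ separates $i$ from $j$ in $\Gamma$, and $|\rho_{ij|S}|\ge\lambda$ otherwise. Then $\Gamma$ has at most $2+11C_0\log K/\lambda$ nodes.

*Proof.* Let $H$ be an inclusion-minimal nonempty connected set such that every node of its complement $A$ has a neighbor in $H$. Any two nodes of $A$ are joined through $H$. So Lem. A.1 applies to the margin on $A$ with all weights equal to $\lambda$, and
$$|A|\le C_0\log K/\lambda.$$

Assume $|H|\ge2$. By minimality, each node of $H$ that is not a cut node of $\Gamma[H]$ is the only neighbor in $H$ of some node of $A$. There are thus at most $|A|$ such nodes. Condition on $A$. The resulting Gaussian satisfies the hypothesis for $\Gamma[H]$, where we work from now on.

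*Pendant parts.* Root a spanning tree at a centroid $c$, so that the subtree of any other node has at most $|H|/2$ nodes. For $p\ne c$, let $T_p$ be the set of nodes other than $p$ that $p$ separates from $c$. This set lies below $p$ in the tree, its only outside neighbor is $p$, and it is nonempty exactly when $p$ is a cut node. Let $H_0=H\setminus\bigcup_pT_p$.

A path from a node of $H_0$ to $c$ cannot enter any $T_p$, since it would visit $p$ twice. Hence $H_0$ is connected. If $q\in T_p$ then $T_q\subset T_p$, so every $v\notin H_0$ lies in $T_p$ for some $p\in H_0\setminus\{c\}$. This $p$ is unique, being the first node of $H_0$ on any path from $v$ to $c$.

Let $T_1,\dots,T_r$ be the nonempty sets $T_p$ with $p\in H_0\setminus\{c\}$. Denote their attachment nodes by $p_1,\dots,p_r$ and their sizes by $n_1\ge\dots\ge n_r$. Counting $c$, the nodes that are not cut nodes, and the sets $T_s\cup\{p_s\}$ gives
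$$|H|\le1+|A|+|H|/2+2\sum_{s\ge2}n_s.$$
So $\Gamma$ has at most $2+3|A|+4\sum_{s\ge2}n_s$ nodes. It remains to show that $\sum_{s\ge2}n_s\le2C_0\log K/\lambda$, and we may assume $r\ge2$.

*Information between parts.* Order each $T_s$ by non-increasing distance from $p_s$. Let $s\ne t$, and let $S$ be a union of other parts. Any $x\in T_s$ and $y\in T_t$ are joined by a path that uses only later nodes of $T_s$ and $T_t$ and nodes of $H_0$. Their partial correlation given $S$ and their predecessors is therefore at least $\lambda$ in absolute value. The chain rule over all pairs $(x,y)$ gives
$$J(T_s;T_t\mid S)\ge\lambda^2n_sn_t.\tag{6}$$

If $\lambda n_1\ge1$, then (6), the chain rule and data processing give
$$\lambda\sum_{s\ge2}n_s\le J(T_1;T_2\cup\dots\cup T_r)\le J(T_1;p_1)\le\log K.$$

Otherwise $\lambda n_s<1$ for all $s$. Put $f_s=\mathbb E[p_s\mid T_s]$, which is nonzero because $p_s$ has a neighbor in $T_s$. Since $p_s$ separates $T_s$ from the rest, $\mathbb E[v\mid T_s]$ is a multiple of $f_s$ for every $v\notin T_s$. So the part of the span of $T_s$ orthogonal to $f_s$ is independent of $f_s$ and all outside variables.

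We may therefore replace every part in (6) by its variable $f_s$. The Gaussian $(f_1,\dots,f_r)$ has inflation at most $K$, by data processing through $p_s$. Its squared partial correlations are at least
$$1-e^{-\lambda^2n_sn_t}\ge\lambda^2n_sn_t/4.$$
Lem. A.1 with $w_s=\lambda n_s/2$ gives the required bound. ∎

*Proof of Thm. 1.* By treating the other blocks as latent, we may assume that $\mathbf V$ is a single block. Let $Z\subseteq\mathbf V$ be inclusion-minimal with $\mathbf V\subseteq An(Z\cup\mathbf R)$. Then no node of $Z$ is an ancestor of another node of $Z\cup\mathbf R$. For $Z'\subseteq Z$, let $H(Z')$ be the moral graph of $An(Z'\cup\mathbf R)$ with the nodes of $\mathbf R$ deleted.

*Rerouting.* We claim that two nodes joined in $H(Z')$ are joined by a path with no interior node in $Z'$. For $z\in Z'$, the set $P_z=An(z)\setminus\{z\}$ has three properties.

- It avoids $Z\cup\mathbf R$.
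- It is connected in $H(Z')$. Each of its nodes has a directed path to a parent of $z$ that avoids $z$, and the parents of $z$ are pairwise adjacent.
- It contains all neighbors of $z$. A child of $z$ in $An(Z'\cup\mathbf R)$ must be an ancestor of $z$ itself, and so are the other parents of that child.

Each interior visit to $z$ can thus be replaced by a path in $P_z$, which proves the claim.

Correlated variables are d-connected given $\emptyset$, and hence joined in $H(Z)$. As $\mathbf V$ is one block, it lies in one component of $H(Z)$.

*The variables outside $Z$.* Condition on $Z$. All remaining d-separation statements then refer to the same graph $H(Z)$. Let $\Gamma$ join two nodes of $\mathbf V\setminus Z$ if $H(Z)$ has a path between them whose interior nodes are all latent. A set $S$ separates two nodes in $\Gamma$ exactly when $S\cup Z$ d-separates them. By rerouting, $\Gamma$ is connected. So Lem. A.2 bounds $|\mathbf V\setminus Z|$.

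*The variables in $Z$.* Let $\Gamma'$ join the correlated pairs in $Z$. Take $i,j\in Z'\subseteq Z$ and put $S=Z'\setminus\{i,j\}$. If $i,j$ lie in different components of $\Gamma'[Z']$, then $\Sigma_{Z'Z'}$ is block diagonal and $\rho_{ij|S}=0$. Otherwise they are joined in $H(Z')$, and rerouting gives $|\rho_{ij|S}|\ge\lambda$.

For $Z'=Z$, rerouting shows that every pair is d-connected, so $\Gamma'$ is connected. By (G2), the dual of the margin on $Z$ satisfies the hypothesis of Lem. A.2 for $\Gamma'$. This bounds $|Z|$.

Altogether, $|\mathbf V|\le4+22C_0\log K/\lambda=O(\log K/\lambda)$. ∎

### A.2 Proof for Thm. 2 and Cor. 2

*Proof of Thm. 2.* By Thm. 1, all blocks have size at most $b=C\log K/\lambda$. Block-BK thus performs at most $n^2+nb2^b$ tests. If $i,j$ lie in different blocks, then $\rho_{ij|S}=0$. Otherwise $\rho_{ij|S}$ depends only on the part of $S$ in their block. So the stored answers determine all CI relations.

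Given oracle tests and consistent BK, PC-BK returns the true MPDAG [2]. On one block it takes time $2^{O(b)}$. The MPDAG of a DAG is the union of the MPDAGs of its components.

A sample partial correlation from $N$ observations is distributed as a sample correlation from $N-|S|$ observations. By Bernstein's inequality for the three standardized second moments, its error reaches $\lambda/2$ with probability at most $6e^{-c(N-|S|)\lambda^2}$, for an absolute $c>0$. A union bound over the marginal tests and the tests inside the true blocks shows that $N=O(\lambda^{-2}(b+\log(n/\delta)))$ suffices. ∎

*Proof of Cor. 2.* Apply Lem. A.1, with all weights equal to $\lambda$, to the distribution of $Pa(v)$ given $v$. This bounds the in-degree by $d=C_0\log K/\lambda$. Under faithfulness, MARVEL finds the CPDAG with $O(n^2+nd^22^d)$ oracle tests [3]. ∎

### A.3 Proof for Thm. 3

Take a uniquely satisfiable 3-CNF formula with $m\ge2$ clauses. For each Boolean variable, list the clauses containing it, and call consecutive clauses *linked*. A clause is linked to at most six others. A satisfying assignment is the same as a choice of one satisfying local assignment per clause such that linked clauses agree on shared variables.

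Let $\varepsilon>0$ be a small rational constant. The constants in $O(\cdot)$ below depend on neither $\varepsilon$ nor $m$.

*A weight matrix.* Let $P$ be the adjacency matrix of the links divided by $12$, so its row sums are at most $1/2$. Put
$$W=\frac1m\mathbf 1\mathbf 1^{\top}+\sum_{j=0}^{\lceil\log_2m\rceil}\frac{P^j}{(j+1)^2}.$$
All entries of $W$ are at least $1/m$, the entries of linked pairs are at least $1/48$, and the row sums are at most $3$.

Moreover, $W^2\le20W$ entrywise. Indeed, $\sum_{j+j'=l}(j+1)^{-2}(j'+1)^{-2}\le14(l+1)^{-2}$. The powers $l>\lceil\log_2m\rceil$ contribute at most $14/m$ to each entry, and the terms involving $\mathbf 1\mathbf 1^\top$ contribute at most $5/m$.

*The covariance.* For each clause $u$ and each of its at most seven satisfying local assignments $x$, create two *clause variables* $L_{ux},R_{ux}$. With $X$ and $Y$, this gives $m\le n\le14m+2$.

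Define a symmetric matrix $E$ on the clause variables, with zero diagonal and the following entries.

- Within a clause, the entry is $4\varepsilon$ for the pairs $\{L_{ux},R_{ux}\}$ and $-4\varepsilon$ for all other pairs.
- Between clauses $u\ne v$, the entry is $-\varepsilon^2W_{uv}$ if they are linked and the two local assignments disagree. Otherwise it is $\varepsilon^2W_{uv}$.

Put $A=I-E$. Let the vector $a$ equal $1$ on $L$-variables and $-\varepsilon$ on $R$-variables, and define $b$ with the roles reversed. For a set $S$ of clause variables, put
$$F(S)=a_S^\top A_{SS}^{-1}b_S.$$

Call $S$ *proper* if it meets every clause $u$ in exactly one pair $\{L_{ux},R_{ux}\}$ and nothing else. Index a proper set by clause and letter. Then $a_S=a_0$ and $b_S=b_0$ do not depend on $S$. Also $A_{SS}=A_0+B_S$, where $A_0$ is a fixed, explicitly known matrix. The matrix $B_S$ equals $2\varepsilon^2W_{uv}$ between linked clauses whose choices disagree, and is zero elsewhere. So $F^*=a_0^\top A_0^{-1}b_0$ can be computed without knowing the satisfying assignment.

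Let $\alpha=\varepsilon^2/\lceil\sqrt m\rceil$. In the order clause variables, $X$, $Y$, define
$$\Sigma=\begin{pmatrix}A&\alpha a&\alpha b\\ \alpha a^\top&1&\alpha^2F^*\\ \alpha b^\top&\alpha^2F^*&1\end{pmatrix}.$$
This rational matrix is computable in polynomial time. The absolute row sums of $E$ are $O(\varepsilon)$, and $F^*$ and all $F(S)$ are $O(m)$. Hence $\|\Sigma-I\|=O(\varepsilon)$, so $\Sigma$ is positive definite with inflation at most $2$. By construction,
$$\sigma_{XY|S}=\alpha^2(F^*-F(S)).\tag{7}$$

*Pairs of clause variables.* Let $\bar E$ be $|E|$ with $4\varepsilon$ on the diagonal. Then $\bar E^2\le O(\varepsilon)\bar E$ entrywise. Within a clause the left side is $O(\varepsilon^2)$, and between clauses it is $O(\varepsilon^3W_{uv}+\varepsilon^4(W^2)_{uv})$. Expanding $A_{SS}^{-1}$ as a Neumann series gives, for distinct $k,l\notin S$,
$$\sigma_{kl|S}=-E_{kl}(1+O(\varepsilon)).$$
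In particular, $|\sigma_{kl|S}|\ge\varepsilon^2/(2m)$.

*Pairs with one of $X,Y$.* Suppose $S$ contains $\ell$ of the $L$-variables of clause $u$, $r$ of its $R$-variables, and $t$ complete pairs. Put
$$g_u(S)=8t-4\ell r-\ell-r.$$
For a variable $k\notin S$ of clause $u$, the increment $\Delta=g_u(S\cup\{k\})-g_u(S)$ is a bounded odd integer. The Neumann series gives
$$\sigma_{Xk|S}/\alpha=a_k+\sum_{l\in S}E_{kl}a_l+O(\varepsilon^2).$$
This equals $1+O(\varepsilon)$ for an $L$-variable $k$, and $\varepsilon\Delta+O(\varepsilon^2)$ for an $R$-variable. The same holds for $Y$ with the letters exchanged. Therefore $|\sigma_{Xk|S}|$ and $|\sigma_{Yk|S}|$ are at least $\alpha\varepsilon/2$. By (G1) and (7),
$$F(S\cup\{k\})-F(S)=\varepsilon\Delta+O(\varepsilon^2).\tag{8}$$

Conditioning in addition on $X$, $Y$ or both changes $\sigma_{kl|S}$ by $O(\alpha^2)=O(\varepsilon^4/m)$. Conditioning on $Y$ changes $\sigma_{Xk|S}$ by $O(\alpha^3m)=O(\alpha\varepsilon^4)$, and symmetrically. So these lower bounds persist, up to a factor of $2$, for all conditioning sets.

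*The pair $X,Y$.* Since $\ell,r\ge t$, we have $g_u=2$ if $\ell=r=t=1$, and $g_u\le0$ otherwise. Any clause can be brought into the first form by at most $14$ additions and removals. By (8), doing so for a clause not yet in this form raises $F$ by at least $\varepsilon$. So for each improper set there is a proper set whose value of $F$ is larger by at least $\varepsilon$.

For proper $S$,
$$F^*-F(S)=(A_0^{-1}a_0)^\top B_S\,(A_{SS}^{-1}b_0).$$
The two outer vectors are entrywise within $O(\varepsilon)$ of the indicator vectors of the $L$-variables and the $R$-variables. Each ordered pair of disagreeing linked clauses thus contributes $2\varepsilon^2W_{uv}(1+O(\varepsilon))\ge\varepsilon^2/48$.

Let $S^*$ be the proper set given by the unique satisfying assignment. By (7), $\sigma_{XY|S^*}=0$, while $\sigma_{XY|S}\ge\alpha^2\varepsilon^2/48$ for every other $S$.

Now fix $\varepsilon$ small enough. All partial correlations other than $\rho_{XY|S^*}$ are $\Omega(1/m)$ in absolute value, so $\Sigma$ is a $(c/n,2)$-model for $D_{S^*}$. Its MPDAG reveals the satisfying assignment. Since $n=O(m)$, both claims follow from the facts in Sec. 2. ∎

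### A.4 Proof for Thm. 4

We begin with the last claim. A v-structure $i\to k\gets j$ has a separating set $S$ for $i,j$ with $k\notin S$. Positive definiteness then gives $\rho_{ik|S}^2+\rho_{jk|S}^2<1$, so $\lambda<1/\sqrt2$.

For the lower bound we use one more standard fact.

**(G4)** If $(1-\eta)\Sigma'\preceq\Sigma\preceq(1+\eta)\Sigma'$ with $\eta\le1/2$, the same inequalities hold for all conditional covariance matrices. Hence partial correlations differ by $O(\eta)$, and the inflations by a factor of at most $3$.

Fix an integer $M\ge10$ with $1/\sqrt2-2/M\ge\lambda$, and put $r=1/M$. Constants in $O(\cdot)$ may depend on $M$.

*Subset Sum.* The textbook reduction from 3-SAT, with slack values $1$ and $2$ and target digit $4$ for each clause, preserves the number of solutions. It gives $q=\Theta(m)$ positive integers $c_1,\dots,c_q$ and a target $c_0$, all with $O(m)$ bits, and a unique solution $S^*$.

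We guess $s=|S^*|\ge1$ and $e=\sum_{i\in S^*}i$. There are polynomially many guesses. Each can be run with a time limit and its output checked, so it suffices to analyze the correct one. Put $B=2\sum_{i=0}^qc_i$, $d_i=Bi+c_i$ and $d_0=Be+c_0$. Reducing modulo $B$ shows that $S^*$ is the only set with $\sum_{i\in S}d_i=d_0$.

*Evaluation points.* The $n=q+2$ variables are the items together with $X$ and $Y$. With $h=r/(2MB(q+1))$, set
$$t_i=2Mhd_i,\qquad t_X=(M+1)h,\qquad t_Y=(M-1)h,\qquad t_0=(2d_0+1)Mh.$$
For a set $A$ of $s+1$ variables, let $\mu(A)=(\sum_{i\in A}t_i-t_0)/h$. If $A$ contains both or neither of $X,Y$, this is an odd multiple of $M$. Otherwise it equals $2M(\sum d_i-d_0)\pm1$, with the sum over the items of $A$. Thus
$$\mu(S^*\cup\{X\})=1,\qquad\mu(S^*\cup\{Y\})=-1,\qquad|\mu(A)|\ge M\ \text{ for all other }A.\tag{9}$$

The $n$ evaluation points lie in $(0,r]$. Give $X$ and $Y$ the index $0$. Then $|t_i-t_j|\ge r|i-j|/(2(q+1))$, and $|t_X-t_Y|=2h\ge2^{-O(n)}$. Using $i!\,(q-i)!\ge q!/2^q$, we get $\prod_{j\ne i}|t_i-t_j|\ge2^{-O(n)}$ for every variable $i$.

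Write $|P|$ for the Euclidean norm of the coefficients of a polynomial $P$. By Lagrange's formula, interpolating values of size at most $1$ on any subset of the points gives a polynomial with $|P|\le2^{O(n)}$.

*The distribution.* Split a polynomial $P=\sum_{l<n}p_lz^l$ into $P_{\rm lo}$ with degrees below $s$, the two terms of degrees $s$ and $s+1$, and the remainder $P_{\rm hi}$. For $0<\tau<1$, define
$$\|P\|^2=\tau^2|P_{\rm lo}|^2+p_{s+1}^2+h^{-2}(p_s+t_0p_{s+1})^2+\tau^{-2}|P_{\rm hi}|^2.$$
The sum of the two middle terms is within a factor $2^{O(n)}$ of $p_s^2+p_{s+1}^2$. Draw $P$ with density proportional to $e^{-\|P\|^2/2}$, and let variable $i$ be $P(t_i)$. Call the covariance $\Sigma$.

We call a quantity *negligible* if it is at most $2^{O(n)}\sqrt\tau$, with a constant that does not depend on $\tau$. Choose $\tau=2^{-C'n}$ with $C'$ so large that all negligible quantities below are at most $2^{-n}r/100$. By the interpolation bound, the spectrum of $\Sigma$ lies in $[2^{-O(n)},2^{O(n)}]$.

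Let $\mathcal H_S$ be the space of polynomials that vanish at the points of $S$. The conditional covariance given $S$ is that of the standard Gaussian on $(\mathcal H_S,\|\cdot\|)$. Hence, with
$$\nu(i|S)=\min\{\|P\|:P\in\mathcal H_S,\ P(t_i)=1\},$$
we have $\sigma_{ii|S}=\nu(i|S)^{-2}$ and
$$\sqrt{1-\rho_{ij|S}^2}=\frac{\nu(i|S)}{\nu(i|S\cup\{j\})}.\tag{10}$$

*Conditioning sets with $|S|\ne s$.* We show that (10) is at most $3r$, so that $|\rho_{ij|S}|>0.9$. Let $P$ attain $\nu(i|S\cup\{j\})$, and put
$$R(z)=(t_i-t_j)\,P(z)/(z-t_j).$$
Then $R\in\mathcal H_S$ and $R(t_i)=1$. The coefficient of $z^l$ in $R$ is $(t_i-t_j)\sum_{u\ge0}t_j^up_{l+1+u}$. This gives $|R|\le2r|P|$, and the same bound for the parts of $R$ and $P$ above any fixed degree.

Suppose $|S|>s$. Then $P$ vanishes at $s+2$ of the points, on which $P-P_{\rm hi}$ interpolates $-P_{\rm hi}$. So $|P|\le2^{O(n)}|P_{\rm hi}|\le2^{O(n)}\tau\|P\|$, and
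$$\|R\|\le\tau^{-1}|R_{\rm hi}|+2^{O(n)}|R|\le3r\|P\|.$$

Suppose $|S|<s$. Interpolation on $S\cup\{i\}$ uses degree below $s$, so $\nu(i|S)\le2^{O(n)}\tau$. If $\|P\|\ge\sqrt\tau$, then (10) is negligible. Otherwise $|P-P_{\rm lo}|$ and $|R-R_{\rm lo}|$ are negligible, and $P(t_i)=1$ forces $|P_{\rm lo}|\ge1/2$. Replace $R-R_{\rm lo}$ by its interpolant on $S\cup\{i\}$. The resulting polynomial $R'$ has degree below $s$, lies in $\mathcal H_S$, and satisfies $R'(t_i)=1$ and $|R'|\le3r|P_{\rm lo}|$. Hence $\|R'\|=\tau|R'|\le3r\|P\|$.

*Conditioning sets with $|S|=s$.* On $\mathcal H_S$, the coefficients of degree at least $s$ are free and determine $P_{\rm lo}$, with $|P_{\rm lo}|\le2^{O(n)}|P-P_{\rm lo}|$. Dropping the term $\tau^2|P_{\rm lo}|^2$ thus changes the norm by a negligible relative amount. By (G4), it changes the correlations negligibly.

After dropping it, we can write $p_{s+1}=\xi_1$, $p_s=h\xi_0-t_0\xi_1$, and $p_l=\tau\xi_{l-s}$ for $l>s+1$, with independent standard normals $\xi_0,\xi_1,\dots$. For $P\in\mathcal H_S$, the divided difference on $S\cup\{i\}$ is
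$$\frac{P(t_i)}{\prod_{k\in S}(t_i-t_k)}=p_s+p_{s+1}\sum_{k\in S\cup\{i\}}t_k+\sum_{l>s+1}\gamma_lp_l.$$
Here $\gamma_l$ is the complete homogeneous symmetric polynomial of degree $l-s$ in these points, so $|\gamma_l|\le2^n$. Divided by $h$, the right side equals $\xi_0+\mu(S\cup\{i\})\xi_1$ plus a term with negligible standard deviation.

Up to a negligible error, $|\rho_{ij|S}|$ is therefore the cosine of the angle between the lines spanned by $(1,\mu(S\cup\{i\}))$ and $(1,\mu(S\cup\{j\}))$. By (9), all these lines are within angle $1/M$ of the vertical, except for the two diagonals belonging to $S^*\cup\{X\}$ and $S^*\cup\{Y\}$. The diagonals are perpendicular, and they occur together only for $S=S^*$ and $\{i,j\}=\{X,Y\}$. So $\eta=\rho_{XY|S^*}$ is negligible. In every other case the cosine is at least $\cos(\pi/4+1/M)\ge1/\sqrt2-1/M$.

*An exactly faithful model.* Use as coordinates the variables in $S^*$, the standardized residuals of $X$ and $Y$ given $S^*$, and the residuals of the other variables given $S^*\cup\{X,Y\}$. In these coordinates $\Sigma$ is block diagonal, and its middle $2\times2$ block has off-diagonal entry $\eta$. Let $\Sigma'$ be obtained by setting this entry to zero.

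Then $\rho_{XY|S^*}=0$ under $\Sigma'$, and $(1-|\eta|)\Sigma'\preceq\Sigma\preceq(1+|\eta|)\Sigma'$. By (G4), $\Sigma'$ is a $(\lambda,2^{C_\lambda n})$-model for $D_{S^*}$, for a suitable constant $C_\lambda$.

The Kullback–Leibler divergence of $\Sigma$ from $\Sigma'$ is $-\frac12\log(1-\eta^2)\le\eta^2$. By Pinsker's inequality, $2^n$ samples from the two distributions are within total variation distance $1/100$. The reduction can sample from $\Sigma$, which is an explicit rational linear image of standard normals, with overhead polynomial in $n$ and the precision.

An algorithm with running time at most $2^n$ that finds the MPDAG under $\Sigma'$ therefore also returns $S^*$ on these samples, with probability above $1/2$. Solutions can be checked, so repetition raises this probability to $2/3$. Since $n=O(m)$, both lower bounds follow from the facts in Sec. 2. ∎
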